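# The noise floor of noise-shaping quantization for spectral super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy noise-shaping quantization must give up in spectral super-resolution when the Fourier measurements are noisy. Let $\sigma$ be the noise level, let $K\ge2$ be the number of levels for each real and imaginary part, and put $L=\log_K(1/\sigma)$. Suppose that the number of measurements is large compared with $L$ and that the comparator has a fixed, arbitrarily small imprecision. As $\sigma\to0$, the least mean squared location error of a stable noise-shaping quantizer, with any decoder, is asymptotic to $\frac{3+\sqrt5}{10}L$ times the Cramér–Rao bound for unquantized data. It is attained by a beta-quantizer whose feedback delay changes at the golden section of the record. For time-invariant feedback, the optimal factor lies asymptotically between $L^3$ and $\frac{K+1}{K-1}L^3$.

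## I. Introduction

An analog-to-digital converter has two uses for redundant samples. It can average out the noise they carry, and it can use later samples to correct the rounding errors made on earlier ones. The second use is called noise shaping. This paper concerns the competition between the two in spectral super-resolution, where a measure

$$\mu=\sum_{j=1}^S a_j\delta_{t_j}$$

on $\mathbb T=[0,1)$ is to be estimated from

$$x=\mathcal F_M\mu+\sigma z,\qquad (\mathcal F_M\mu)_n=\sum_{j=1}^S a_je^{-2\pi int_j},\quad 0\le n<M. \tag{1}$$

The real and imaginary parts of the entries of $z$ are independent standard Gaussians.

Güntürk and Li [8] adapted the distributed noise shaping of Chou and Güntürk [3] to this problem. With $K$ levels and oversampling ratio $\lambda$, their $\beta$-quantizer has error $K^{-\lambda/2}$ up to polynomial factors, which they later improved to $K^{-\lambda}$ [9]. Both papers formulate the problem with $\sigma=0$, and [8] remarks that other perturbations typically create a noise floor. We ask how high this floor has to be.

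There is reason to expect a high floor. The decoders of [8], [9] condense the data into $m=M/\lambda$ Fourier coefficients of a reweighted measure, and the variance of a location estimated from $m$ coefficients is of order $\sigma^2/m^3$. Bringing the quantization error down to the noise level requires $\lambda$ to be at least about

$$L:=\log_K(1/\sigma).$$

This suggests a loss of a factor $L^3$ relative to unquantized data.

Our main result is that this loss is unavoidable for every time-invariant feedback filter and every decoder, that time-varying feedback reduces it to $\frac{3+\sqrt5}{10}L$, and that the latter value is asymptotically optimal. Roughly speaking, a stable quantizer can convey only $M/L$ linear functionals of its input to precision $\sigma$. Under time invariance, these are worth no more in the worst case than $M/L$ consecutive samples. Without it, they can be spread over the whole record, as far as causality permits.

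The closest earlier work is [8], [9]. The factor $L$ is related to noise folding in compressed sensing [1], where the number of functionals is prescribed. Fisher information has been studied for memoryless quantization of spectrally sparse signals [5] and under general bit constraints [2], but the bit budget alone causes no asymptotic loss here (see Section VI). We know of no earlier determination of the noise floor over all feedback filters. Borrowed techniques are credited where they are used.

Section II reviews noise shaping and states the theorem. Section III describes the quantizer, and Section IV analyzes its error. The lower bounds are proved in Section V, and Section VI discusses their scope.

## II. A review of noise shaping, and the main result

Fix $S\ge1$, $K\ge2$, $0<\eta\le1$ and $a,\Delta\in(0,1/S)$. Let $\mathcal M$ consist of the measures with $S$ atoms, $\|\mu\|_{TV}\le1$, all $|a_j|\ge a$, and minimum separation at least $\Delta$ in the wrap-around metric.

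A *noise-shaping quantizer* $Q$ consists of an alphabet $\mathcal A\subset\mathbb C$ with at most $K^2$ letters, a lower triangular matrix $H\in\mathbb C^{M\times M}$ with unit diagonal, and measurable rules $\rho_n:\mathbb C\to\mathcal A$. It computes

$$v_n=x_n-\sum_{k<n}H_{nk}u_k,\qquad q_n=\rho_n(v_n+\xi_n),\qquad u_n=v_n-q_n, \tag{2}$$

so that $x-q=Hu$. The rule $\rho_n$ may depend on $q_0,\dots,q_{n-1}$ and on a random dither $\omega$ known to the decoder.

The variables $\xi_n$ are comparator errors. Tolerance to such errors was the original motivation for $\beta$-encoders [4]. We take their real and imaginary parts to be independent, with density

$$\eta^{-1}\cos^2\big(\pi s/(2\eta)\big),\qquad |s|\le\eta. \tag{3}$$

This density has Fisher information $\pi^2/\eta^2$. The variables $z$, $\xi$ and $\omega$ are independent.

Given a bound $U$, we call $Q$ *stable* if $\|x\|_\infty\le2$ implies $\|u\|_\infty\le U$ for all values of $\xi$ and $\omega$. We call $Q$ *time-invariant* if $H$ is Toeplitz, with no further restriction on the rules. The matrices of memoryless quantization, of $\Sigma\Delta$ modulation of any order, and of [8], [9] are all Toeplitz.

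A decoder maps $(q,\omega)$ to a set $\widetilde T\subset\mathbb T$ of $S$ points. The *noise floor* of $Q$ is

$$\mathcal R(Q):=\inf_{\text{decoders}}\ \sup_{\mu\in\mathcal M}\ \max_j\ \mathbb E\,\operatorname{dist}(t_j,\widetilde T)^2 .$$

Our benchmark is the leading term of the Cramér–Rao bound for an unquantized spike of amplitude $a$ [12],

$$\mathcal R_0:=\frac{3\sigma^2}{\pi^2a^2M^3}.$$

Throughout, $M$ and $U$ depend on $\sigma$, and

$$\sigma\to0,\qquad M/L\to\infty,\qquad M\le e^{1/\sigma},\qquad U\to\infty,\qquad \log U=o(L). \tag{4}$$

The second condition is the regime in which the quantization error bounds of [8], [9] can be made much smaller than $\sigma$. The third ensures that the noise rarely overloads the quantizer. The last two allow, for example, $U=L$.

**Theorem 1.** *Assume (4), and take all infima over stable quantizers. Then*

$$\inf_Q\mathcal R(Q)=\Big(\frac{3+\sqrt5}{10}+o(1)\Big)L\,\mathcal R_0, \tag{5}$$

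*whereas*

$$(1-o(1))\,L^3\mathcal R_0\ \le\inf_{Q\text{ time-invariant}}\mathcal R(Q)\ \le\Big(\frac{K+1}{K-1}+o(1)\Big)L^3\mathcal R_0. \tag{6}$$

In the proofs, $\sigma$ is sufficiently small. All $O$ and $o$ terms are uniform in the measure and the quantizer, but may depend on the fixed parameters.

The constant in (5) arises as follows. Let $\gamma=(\sqrt5-1)/2$, so that $\gamma^2=1-\gamma$. Let $X$ be obtained from a uniform variable on $[0,1]$ by replacing every value below $\gamma$ with $0$. Then

$$\mathbb EX=\frac{1-\gamma^2}{2}=\frac\gamma2,\qquad \operatorname{Var}X=\frac{1-\gamma^3}{3}-\frac{\gamma^2}{4}=\frac{5\gamma^2}{12}, \tag{7}$$

and $1/(5\gamma^2)=(3+\sqrt5)/10$. The law of $X$ will describe where in the record the accurately conveyed functionals lie.

## III. Proposed quantization method

We run $P$ copies of the $\beta$-quantizer of [8], called *chains*, on disjoint sets of samples. Here $P$ is fixed. Set

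$$\delta=\frac{U}{5K^2},\qquad \beta=\frac{K\delta-2}{\delta+1},\qquad \lambda_0=1+\lceil\log_\beta(U^2/\sigma)\rceil,$$

and then $m=\lfloor M/(P\lambda_0)\rfloor$ and $\lambda=\lfloor M/(Pm)\rfloor\ge\lambda_0$. By (4),

$$\beta\to K,\qquad m\to\infty,\qquad \lambda\sim L,\qquad Pm\sim M/L.$$

Divide the first $P\lambda m$ indices into consecutive blocks of length $m$. A *schedule* assigns to each chain $0\le p<P$ the blocks $b(p,0)<\dots<b(p,\lambda-1)$, together with signs $\chi_{p,k}$. We use two schedules.

- **Uniform schedule.** Take $P=1$, $b(0,k)=k$, and all signs $+1$. This gives the matrices of [8].
- **Golden schedule.** Fix a large integer $d$. Take $P=4^d$, $P_0=2^d\lfloor2^d\gamma\rfloor$, and
$$b(p,k)=\begin{cases}p+kP_0,&p<P_0,\\ p\lambda+k,&p\ge P_0.\end{cases}$$
For $k<d$, let $\chi_{p,k}=(-1)^{p_k}$, where $p=\sum_k p_k2^k$ in binary. For $k\ge d$, let $\chi_{p,k}=1$.

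The golden schedule thus has feedback delay $P_0m$ on an initial fraction of about $\gamma$ of the record, and delay $m$ afterwards. The signs make its sensitivity nearly independent of the spike location. Random signs were combined with condensation, for structured random matrices, in [10].

For $0\le\ell<m$, write $n(p,k,\ell)=mb(p,k)+\ell$. Define the off-diagonal entries of $H$ and the condensation operator $V$ by

$$H_{n(p,k,\ell),\,n(p,k-1,\ell)}=-\beta\chi_{p,k}\chi_{p,k-1}\quad(1\le k<\lambda),$$

$$(Vx)_{p,\ell}=\sum_{k=0}^{\lambda-1}\chi_{p,k}\beta^{-k}x_{n(p,k,\ell)}.$$

Fewer than $Pm$ samples are left over, and the decoder ignores them. In the uniform schedule we continue the nonzero subdiagonal through these samples, so that $H$ is Toeplitz. All other off-diagonal entries vanish. Note that $VV^*=WI$, where $W:=\sum_{k<\lambda}\beta^{-2k}$.

**Encoding stage:**

- The alphabet is $\delta(\mathcal Z_K+i\mathcal Z_K)$, where $\mathcal Z_K=\{-K+1,-K+3,\dots,K-1\}$. Real and imaginary parts are treated separately.
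- Outside the last block of each chain, $\rho_n$ rounds to the nearest letter.
- In the last block, $\rho_n$ maps a real or imaginary part $s$ to $(K-1)\delta\operatorname{sign}(s+\omega')$. Each $\omega'$ is a fresh uniform variable on $[-3(K-1)\delta,\,3(K-1)\delta]$. This is standard dithering [7].

**Decoding stage:**

- Form $q'$ from $q$ by multiplying the last block of each chain by $3$.
- Find $\widetilde\mu$ minimizing $\|Vq'-V\mathcal F_M\widetilde\mu\|_2$ among measures with $S$ atoms, separation at least $\Delta/2$, and amplitudes of modulus in $[a/2,2]$.
- Output the support of $\widetilde\mu$.

**Lemma 2.** *Both quantizers are stable. For each fixed $x$ with $\|x\|_\infty\le2$, the entries of $Vq'-Vx$ are independent, have mean zero, and have modulus at most $\sigma/U$.*

*Proof.* Fix $(p,\ell)$, index its samples by $k$, and consider real parts. Imaginary parts are handled identically. With $u_{-1}=0$, we have

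$$v_k=x_k+\beta\chi_k\chi_{k-1}u_{k-1}.$$

If $|u_{k-1}|\le\delta+1$, then $|v_k|\le K\delta$, and rounding $v_k+\xi_k$ to the nearest letter gives $|u_k|\le\delta+\eta\le\delta+1$. In the last block, $|u_k|\le2K\delta$. A leftover sample has state at most $2+2K^2\delta+K\delta\le3K^2\delta$. Hence $\|u\|_\infty\le3\sqrt2K^2\delta\le U$.

Multiplying the recursion by $\chi_k\beta^{-k}$ and summing over $k$ gives

$$(Vq'-Vx)_{p,\ell}=\chi_{\lambda-1}\beta^{1-\lambda}(3q_{\lambda-1}-v_{\lambda-1}).$$

The modulus of this entry is at most $\beta^{1-\lambda}U\le\sigma/U$. Since $K\delta+1\le3(K-1)\delta$, the average of $3q_{\lambda-1}$ over the dither is $v_{\lambda-1}+\xi_{\lambda-1}$. The entry therefore has mean zero. Distinct pairs $(p,\ell)$ involve disjoint sets of random variables. ∎

## IV. Error analysis

Let $\psi(t):=V\mathcal F_M\delta_t$. As in [8], each chain sees $m$ Fourier coefficients of a reweighted measure, because

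$$\psi_{p,\ell}(t)=w_p(t)e^{-2\pi i\ell t},\qquad w_p(t):=\sum_{k<\lambda}\chi_{p,k}\beta^{-k}e^{-2\pi imb(p,k)t}.$$

Put $N=m$ for the uniform schedule and $N=M$ for the golden one. Since $w_0$ is a geometric sum in both cases, we have

$$|w_0|\ge\frac{1-\beta^{-\lambda}}{1+\beta^{-1}}\ge\frac12,\qquad w_p^{(r)}=O(N^r)\quad(r=0,1,2). \tag{8}$$

The sensitivity of the condensed data to a location, when the amplitude is unknown, is

$$\mathcal J(t):=\min_{c\in\mathbb C}\|\psi'(t)-c\psi(t)\|_2^2.$$

**Lemma 3.** *There is an absolute constant $C$ such that, uniformly in $t$,*

$$\frac{3\,\mathcal J(t)}{\pi^2M^3W}\ge\begin{cases}\big(\frac{K-1}{K+1}-o(1)\big)L^{-3}&\text{(uniform schedule)},\\[2pt] \big(5\gamma^2-C2^{-d}-o(1)\big)L^{-1}&\text{(golden schedule)}.\end{cases}$$

*Proof.* In the uniform schedule, $\psi'_{0,\ell}=(w_0'/w_0-2\pi i\ell)\psi_{0,\ell}$. Hence $\mathcal J=\pi^2|w_0|^2m(m^2-1)/3$. The claim follows from (8) and $W\le(1-\beta^{-2})^{-1}$.

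In the golden schedule, put $s_p=0$ for $p<P_0$ and $s_p=p/P$ otherwise. Then $n(p,k,\ell)=Ms_p+O((k+1)Pm)$. Since $Pm=o(M)$ and the weights $\beta^{-k}$ decay geometrically,

$$\psi'_{p,\ell}=-2\pi iMs_p\psi_{p,\ell}+o(M).$$

It follows that

$$\mathcal J(t)=4\pi^2M^2Pm\Big(\min_{0\le c\le1}\frac1P\sum_p|w_p(t)|^2(s_p-c)^2+o(1)\Big). \tag{9}$$

Partition the chains into consecutive groups of size $2^d$. Within a group, $b(p,k)-b(p,0)$ does not depend on $p$, and the first $d$ signs run through all patterns. By orthogonality, the group average of $|w_p(t)|^2$ is at least

$$\sum_{k<d}\beta^{-2k}\ge(1-2^{-d})W.$$

Also, $s_p$ varies by at most $2^{-d}$ within a group, and $|P_0/P-\gamma|\le2^{-d}$. The minimum in (9) is therefore at least $W(\operatorname{Var}X-C'2^{-d})$, with $C'$ absolute. Now apply (7). ∎

For the golden schedule, take $d$ large enough that $C2^{-d}<5\gamma^2$. Then $\mathcal J(t)\asymp mN^2$ for both schedules.

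**Lemma 4.** *For either schedule, every $\mu\in\mathcal M$ and every $j$,*

$$\mathbb E\,\operatorname{dist}(t_j,\widetilde T)^2\le(1+o(1))\frac{\sigma^2W}{|a_j|^2\mathcal J(t_j)}.$$

*Proof.* The event $\|\sigma z\|_\infty\le\sigma^{1/4}$ fails with probability at most $M\exp(-\sigma^{-3/2}/2)$. This is $o(\mathcal R_0)$ by (4), so we may condition on the event. The $z_n$ remain independent and rotation invariant, their variances do not increase, and $\|x\|_\infty\le2$.

By Lemma 2, the total error $Z:=Vq'-V\mathcal F_M\mu=\sigma Vz+(Vq'-Vx)$ satisfies, for every fixed vector $f$,

$$\|Z\|_2=O(\sigma^{1/4}\sqrt m),\qquad \mathbb E\,(\operatorname{Re}\langle Z,f\rangle)^2\le(1+o(1))\sigma^2W\|f\|_2^2. \tag{10}$$

*Step 1: localization.* Minimality gives $\|V\mathcal F_M(\mu-\widetilde\mu)\|_2\le2\|Z\|_2$. Restricting to chain $0$, we obtain

$$\|\mathcal F_m\nu\|_2=O(\sigma^{1/4}\sqrt m),\qquad \nu:=w_0\mu-w_0\widetilde\mu.$$

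Fix $j$, put $m'=\lfloor m/4\rfloor$, and define

$$g(t)=\frac1{m'}\sum_{\ell<m'}e^{-2\pi i\ell(t-t_j)}\prod_s\frac{e^{-2\pi it}-e^{-2\pi is}}{e^{-2\pi it_j}-e^{-2\pi is}}.$$

The product runs over the atoms of $\mu$ and $\widetilde\mu$ at distance at least $\Delta/4$ from $t_j$. It omits only $t_j$ and at most one atom $\widetilde t_j$ of $\widetilde\mu$, whose amplitude we denote by $\widetilde a_j$. We have $g(t_j)=1$ and $g'=O(m)$, and the coefficients of $g$ have $\ell^2$ norm $O(m^{-1/2})$.

For each integer $0\le k\le m/2$, integrate $g(t)e^{-2\pi ik(t-t_j)}$ against $\nu$. Cauchy–Schwarz gives

$$a_jw_0(t_j)-\widetilde a_jw_0(\widetilde t_j)g(\widetilde t_j)e^{-2\pi ik(\widetilde t_j-t_j)}=O(\sigma^{1/4}). \tag{11}$$

The first term has modulus at least $a/2$, so the atom $\widetilde t_j$ exists. Comparing with $k=0$ shows that $e^{-2\pi ik(\widetilde t_j-t_j)}=1+O(\sigma^{1/4})$ for all these $k$. Hence $|\widetilde t_j-t_j|=O(\sigma^{1/4}/m)$.

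Since $N/m=O(L)$, we get $N|\widetilde t_j-t_j|=o(1)$. Then (8) and (11) give $\widetilde a_j-a_j=o(1)$. As $j$ varies, this accounts for all $S$ atoms of $\widetilde\mu$.

*Step 2: linearization.* Use the coordinates $\vartheta=(\operatorname{Re}a_j,\operatorname{Im}a_j,Nt_j)_{j\le S}$. Regard

$$\Phi(\vartheta):=m^{-1/2}\sum_ja_j\psi(t_j)$$

as a map into a real Euclidean space. By (8), its first and second derivatives are $O(1)$. Let $\Gamma=\Phi'(\vartheta)^{\mathsf T}\Phi'(\vartheta)$ at the true parameter.

For $j\ne j'$ and $r\le2$, summation by parts gives $\sum_{\ell<m}\ell^re^{-2\pi i\ell(t_j-t_{j'})}=O(m^r)$. So $\Gamma$ is block diagonal up to $O(1/m)$. Its $j$-th block is the Gram matrix of $m^{-1/2}(\psi,\,i\psi,\,a_j\psi'/N)$ at $t_j$.

The first two of these vectors are orthogonal and have length at least $1/2$. The squared distance of the third from their span is $|a_j|^2\mathcal J(t_j)/(mN^2)\asymp1$. Consequently $\|\Gamma^{-1}\|=O(1)$, and the diagonal entry of $\Gamma^{-1}$ corresponding to $Nt_j$ is

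$$(1+o(1))\frac{mN^2}{|a_j|^2\mathcal J(t_j)}. \tag{12}$$

By Step 1, $h:=\widetilde\vartheta-\vartheta=o(1)$, so the minimizer is an interior point. The normal equations give

$$\Gamma h=m^{-1/2}\Phi'(\vartheta)^{\mathsf T}Z+O\big(|h|^2+|h|\,m^{-1/2}\|Z\|_2\big).$$

Thus $h=h_0+o(|h_0|)$, uniformly on the conditioning event, where $h_0=m^{-1/2}\Gamma^{-1}\Phi'(\vartheta)^{\mathsf T}Z$. By (10),

$$\mathbb E\,h_0h_0^{\mathsf T}\preceq(1+o(1))\,\sigma^2Wm^{-1}\Gamma^{-1}.$$

Together with (12), this proves the lemma. ∎

For the uniform schedule, Lemmas 3 and 4 give the upper bound in (6). For the golden schedule they give

$$\limsup\ \frac{\inf_Q\mathcal R(Q)}{L\mathcal R_0}\le\frac1{5\gamma^2-C2^{-d}}.$$

Letting $d\to\infty$ proves the upper bound in (5).

## V. Lower bounds

### A. Reduction to a quadratic form

Let $Q$ be any stable quantizer. Put

$$G=H^{-1},\qquad \tau=\pi\sigma/\eta,\qquad A=I-(I+\tau^2G^*G)^{-1}.$$

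Then $0\preceq A\preceq I$. Diagonalizing $G^*G$ shows that

$$\langle Af,f\rangle=\min_g\big(\|g\|_2^2+\tau^2\|G(f-g)\|_2^2\big), \tag{13}$$

with the minimum attained at $g=Af$. Define $f_{t,c}:=((n-c)e^{-2\pi int})_{n=0}^{M-1}$.

The next lemma combines the van Trees inequality [6] with the splitting used by Zamir [14] to prove the Fisher information inequality.

**Lemma 5.** *Uniformly in $t\in\mathbb T$ and complex $c$ with $|c|\le M$,*

$$\frac{\mathcal R(Q)}{\mathcal R_0}\ge\frac{(1-o(1))M^3}{12\langle Af_{t,c},f_{t,c}\rangle+O(\sqrt\sigma M^3)}.$$

*Proof.* Let $r=\sqrt\sigma/M$. For $|\theta|\le r$, the measure

$$\mu_\theta=ae^{2\pi\sqrt\sigma}e^{2\pi ic\theta}\delta_{t+\theta}+a\sum_{j=1}^{S-1}\delta_{t+j/S}$$

belongs to $\mathcal M$. The derivative of $y_\theta:=\mathcal F_M\mu_\theta$ satisfies

$$\|\dot y_\theta+2\pi iaf_{t,c}\|_2=O(\sqrt\sigma M^{3/2}). \tag{14}$$

Since $u=G(x-q)$, the comparator in (2) receives $(Gx+\xi)_n-\sum_{k<n}G_{nk}q_k$. By induction, $q$ is a function of $\omega$ and $Gx+\xi$. Moreover $Gx+\xi=GX_1+X_2$, where

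$$X_1=Ay_\theta+\sigma z,\qquad X_2=G(I-A)y_\theta+\xi .$$

By (13), the Fisher information of $(X_1,X_2)$ about $\theta$ is

$$I(\theta)=\sigma^{-2}\|A\dot y_\theta\|_2^2+\pi^2\eta^{-2}\|G(I-A)\dot y_\theta\|_2^2=\sigma^{-2}\langle A\dot y_\theta,\dot y_\theta\rangle.$$

Give $\theta$ the density (3) with $r$ in place of $\eta$. The joint density $\varrho$ of $(\theta,X_1,X_2)$ is $C^1$ in $\theta$ and vanishes at $\theta=\pm r$. For any bounded estimator $\widehat\theta(q,\omega)$, integration by parts gives $\mathbb E[(\widehat\theta-\theta)\partial_\theta\log\varrho]=1$. By Cauchy–Schwarz and (14),

$$\mathbb E(\widehat\theta-\theta)^2\ge\frac1{\mathbb EI(\theta)+\pi^2/r^2}=\frac{\sigma^2}{4\pi^2a^2\langle Af_{t,c},f_{t,c}\rangle+O(\sqrt\sigma M^3)}.$$

Now take a decoder with worst-case mean squared error $R$. Let $\widehat\theta$ be the displacement from $t$ of the nearest point of $\widetilde T$, clipped to $[-r,r]$.

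If every atom of $\mu_\theta$ is within $1/(4S)$ of $\widetilde T$, then each has exactly one such point, and $|\widehat\theta-\theta|\le\operatorname{dist}(t+\theta,\widetilde T)$. By Markov's inequality, the opposite event has probability at most $16S^3R$. Hence $\mathbb E(\widehat\theta-\theta)^2\le(1+64S^3r^2)R$, and the lemma follows. ∎

Since $\sqrt\sigma=K^{-L/2}=o(L^{-3})$, the $O$ term in Lemma 5 will be negligible.

Stability enters through a volume count of the kind used for data-rate bounds in control [13]. Let $G_n$ consist of the last $n$ columns of $G$, and let $s_k$ denote the $k$-th largest singular value.

**Lemma 6.** *For $1\le k\le n\le M$, we have $s_k(G_n)\le(\mathrm en/k)\,UK^{n/k}$.*

*Proof.* Fix $\omega$ and set $\xi=0$. Let $I$ and $J$ be $k$-element subsets of the last $n$ indices. Let $x$ range over the vectors supported on $J$ with $\|x\|_\infty\le1$.

The first $M-n$ outputs do not depend on $x$, so $q$ takes at most $K^{2n}$ values. Since $Gx=Gq+u$, the image of the unit polydisc under the submatrix $G_{IJ}$ is covered by $K^{2n}$ polydiscs of radius $U$. Comparing volumes gives $|\det G_{IJ}|^2\le K^{2n}U^{2k}$.

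Only the last $n$ rows of $G_n$ are nonzero. By Cauchy–Binet,

$$s_k(G_n)^{2k}\le\sum_{I,J}|\det G_{IJ}|^2\le\binom nk^2K^{2n}U^{2k}.$$

Finally, $\binom nk\le(\mathrm en/k)^k$. ∎

Fix $0<\varepsilon<1$ and put $\Lambda=(1-\varepsilon)L$. Lemma 6 and (4) give, uniformly in $n$,

$$\tau\,s_{\lceil n/\Lambda\rceil}(G_n)=O(LU\sigma^\varepsilon)=o(L^{-2}). \tag{15}$$

### B. Arbitrary feedback

Apply (13) to each of the last $n$ coordinate vectors, allowing only those $g$ that are supported on the last $n$ indices. Summing and using (15), we obtain

$$\sum_{i=M-n}^{M-1}A_{ii}\le\sum_{k=1}^n\frac{\tau^2s_k(G_n)^2}{1+\tau^2s_k(G_n)^2}\le\big(\lceil n/\Lambda\rceil-1\big)+o(nL^{-4})\le(1+o(1))\frac n\Lambda. \tag{16}$$

Take $c=\gamma M/2$ and $h_n=\max(c,n-c)^2$. This sequence is nonnegative and nondecreasing, and $h_n\ge(n-c)^2$. Averaging over $t$, and then summing by parts with (16), gives

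$$\int_0^1\langle Af_{t,c},f_{t,c}\rangle\,dt=\sum_nA_{nn}(n-c)^2\le\sum_nA_{nn}h_n\le\frac{1+o(1)}\Lambda\sum_nh_n .$$

By monotonicity and (7),

$$\sum_nh_n\le M^3\int_0^1\max\Big(\frac\gamma2,\,s-\frac\gamma2\Big)^2ds=M^3\,\mathbb E\Big(X-\frac\gamma2\Big)^2=\frac{5\gamma^2M^3}{12}.$$

Choose $t$ at which the quadratic form does not exceed its average. Lemma 5 yields $\mathcal R(Q)/\mathcal R_0\ge(1-o(1))\Lambda/(5\gamma^2)$. Since $\varepsilon$ is arbitrary, (5) is proved.

### C. Time-invariant feedback

Let $\mathcal H^2$ be the Hardy space of the unit disc, normed by the $\ell^2$ norm of the Taylor coefficients. Define

$$F_{t,c}(\zeta):=\sum_{n\ge0}(n-c)e^{-2\pi int}\zeta^n.$$

We need an extremal property of finite Blaschke products. Informally, it says that at their least favorable location, $N$ functionals spanning a space invariant under the backward shift are no more sensitive than $N$ consecutive samples.

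**Lemma 7.** *Let $B$ be a Blaschke product of degree $N\ge1$. There exist $t\in\mathbb T$, $c\in\mathbb C$ and a unimodular constant $b$ such that*

$$E:=F_{t,c}-bB\,F_{t,-1-\bar c}$$

*belongs to $\mathcal H^2$ and satisfies $\|E\|^2\le N^3/12$.*

*Proof.* Write $B(e^{i\alpha})=e^{i\phi(\alpha)}$. The function $p=\phi'$ is smooth, positive and periodic, with mean $N$. Set

$$\kappa_\alpha(\zeta)=\frac{e^{i(\phi(\alpha)-\alpha)/2}-e^{-i(\phi(\alpha)+\alpha)/2}B(\zeta)}{1-e^{-i\alpha}\zeta}. \tag{17}$$

This is $e^{i(\phi(\alpha)-\alpha)/2}$ times the reproducing kernel at $e^{i\alpha}$ of the finite-dimensional space $\mathcal H^2\ominus B\mathcal H^2$. It therefore depends smoothly on $\alpha$. The reproducing property gives

$$\langle\kappa_{\alpha-h/2},\kappa_{\alpha+h/2}\rangle=\frac{\sin\frac12\big(\phi(\alpha+\frac h2)-\phi(\alpha-\frac h2)\big)}{\sin\frac h2}=p+\frac{h^2}{24}(p''-p^3+p)+O(h^4).$$

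Evaluating this identity, and its images under $\frac12\partial_\alpha-\partial_h$ and $\frac14\partial_\alpha^2-\partial_h^2$, at $h=0$ gives

$$\|\kappa_\alpha\|^2=p,\qquad\langle\partial_\alpha\kappa_\alpha,\kappa_\alpha\rangle=\frac{p'}2,\qquad\|\partial_\alpha\kappa_\alpha\|^2=\frac{p^3-p+2p''}{12}.$$

Put

$$E=ie^{-i(\phi(\alpha)-\alpha)/2}\Big(\partial_\alpha\kappa_\alpha-\frac{p'}{2p}\kappa_\alpha\Big).$$

Expanding the denominator of (17) as a geometric series shows that $E$ has the required form, with

$$t=\frac{\alpha}{2\pi},\qquad b=e^{-i\phi(\alpha)},\qquad c=\frac{p-1}2+\frac{ip'}{2p}.$$

Its norm is given by $12\|E\|^2=p^3-p+2p''-3p'^2/p$. It thus suffices to find a point at which

$$p^3+2p''-3p'^2/p\le N^3. \tag{18}$$

Replacing $p(\alpha)$ by $N^{-1}p(\alpha/N)$, we may assume that $N=1$ and that $p$ has mean $1$. Suppose that (18) fails everywhere, and let $Y=p'/(p+p^2)$. Then

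$$Y'=\frac{p''}{p+p^2}-(1+2p)Y^2>\frac{1-p}2\Big(1+\frac1{p+p^2}+Y^2\Big)\ge\frac{1-p}2\Big(\frac32+Y^2\Big).$$

The last step holds because $1-p$ and $(p+p^2)^{-1}-\frac12$ have the same sign. Divide by $\frac32+Y^2$ and integrate over a period. Both sides integrate to zero, which contradicts the strict inequality. ∎

We also use two classical theorems [11, Chapters 1 and 4].

- **Adamyan–Arov–Krein.** If $\mathsf G$ is a bounded operator on $\mathcal H^2$ with a Hankel matrix, there is a Hankel operator $\mathsf G'$ of rank less than $k$ with $\|\mathsf G-\mathsf G'\|=s_k(\mathsf G)$.
- **Kronecker.** The kernel of a bounded Hankel operator of finite rank is $B_0\mathcal H^2$, where $B_0$ is a Blaschke product whose degree equals the rank.

Suppose now that $H$ is Toeplitz. Then $G$ is lower triangular and Toeplitz. Reversing its rows and padding with zeros produces an infinite Hankel matrix with the same nonzero singular values.

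Let $[F]$ denote the vector of the first $M$ Taylor coefficients of $F$, and let $k=\lceil M/\Lambda\rceil$. The two theorems provide a Blaschke product $B_0$ of degree less than $k$ such that

$$\|G[B_0F]\|_2\le s_k(G)\,\|[F]\|_2 \tag{19}$$

for polynomials $F$ of degree less than $M$. Both sides depend only on $[F]$, so (19) holds for every $F$ analytic in the disc. It remains true if $B_0$ is multiplied by a power of $\zeta$.

Put $N_0=\lceil k/L\rceil$ and $N=k+N_0\sim M/\Lambda$. Let $B=\zeta^jB_0$ have degree $N$, so that $j\ge N_0$. Take $t$, $c$ and $E$ from Lemma 7.

The first $N_0$ coefficients of $E$ are $(n-c)e^{-2\pi int}$. Therefore $N_0|c-(N_0-1)/2|^2\le N^3/12$, which gives $|c|=O(N\sqrt L)=o(M)$.

Now choose $g=[E]$ in (13). By (19) and (15),

$$\langle Af_{t,c},f_{t,c}\rangle\le\frac{N^3}{12}+\tau^2s_k(G)^2\|f_{t,-1-\bar c}\|_2^2=\frac{N^3}{12}+o(M^3L^{-4})=(1+o(1))\frac{M^3}{12\Lambda^3}.$$

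Lemma 5 gives $\mathcal R(Q)/\mathcal R_0\ge(1-o(1))\Lambda^3$. Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## VI. Concluding remarks

**Size of the gain.** For $K=2$ and $\sigma=2^{-16}$, the leading factor in (5) is about $8.4$. The leading factors in (6) are $4096$ and $12288$. These are values of the asymptotic formulas, not results of simulation.

**The bit budget is not the obstruction.** The proof of Lemma 4, with $V=I$ and no quantization, shows that least squares attains $(1+o(1))\mathcal R_0$. An unrestricted causal encoder could compute this estimate and spell it out in its last $O(L+\log M)$ letters. The loss in Theorem 1 is the cost of a fixed linear analog circuit, and arbitrary digital adaptation of the rules $\rho_n$ does not remove it.

**Order of processing.** If the designer may choose the order in which the samples are quantized, the constant in (5) becomes $1/3$. For the lower bound, use (16) only with $n=M$ and take $c=M/2$. For the upper bound, take $b(p,k)=p+kP/2$ for $p<P/2$, and let the other chains run through the mirror images of these blocks. Half of the $s_p$ in (9) are then $0$ and half are $1$, so their variance is $1/4$.

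**What remains open.** The upper bounds also hold for a perfect comparator, but our lower bounds use its imprecision. If $\eta=\sigma^\kappa$ with fixed $0\le\kappa<1$, the same proofs give them with $(1-\kappa)L$ in place of $L$. We prove no such bound for $\eta=0$. We have also not determined the constant in (6) more closely than the factor $(K+1)/(K-1)\le3$.
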